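# HOW LONG DOES MISPLACED BLAME LAST? LARGE DEVIATIONS AND LOCK-IN OF ATTRIBUTION-WEIGHTED FILTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The LPC coordinator learns whom to trust by splitting each noisily labeled failure among three Beta beliefs, and it chooses plans by Thompson sampling. The split depends on the current beliefs, so blame attracts further blame. We ask how long such errors last, in a stationary, correctly specified model without forgetting or re-coordination.

Suppose the judge recognizes verification failures exactly but confuses implementation and interaction failures in both directions. Over an explicit range of errors, the probability that an agent is still underrated after $n$ episodes of one plan is $\exp(-(J+o(1))n^\gamma)$. We find $\gamma<1$ in closed form and $J$ up to one constant, defined by a deterministic limit. For two agents, under explicit conditions that make a team optimal, the probability that no team is tried in $T$ rounds is $\exp(-(K+o(1))(\log T)^\gamma)$, where $K$ solves a one-dimensional minimization.

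Finally, we classify all invertible three-label channels, for two agents whose cost lies strictly between zero and the reward. Bayesian regret under the coordinator's own prior is $O(\sqrt T)$ if the channel is a permutation, and $T^{1-o(1)}$ otherwise.

## 1 INTRODUCTION

When a team of agents fails, the outcome does not say who was at fault. Anonymous (2027) shows that a label from any invertible confusion channel is enough to identify competence and compatibility, and builds the LPC coordinator on this fact. Two arguments support the design. A moment estimator is $\sqrt n$-consistent, and greedy selection can lock out a good agent, which motivates posterior sampling.

LPC does not run the moment estimator, however. It divides each failure according to the label *and its current beliefs*, then never revisits the division. A stage that has received little blame will receive little blame next time. This suggests a question that identifiability does not settle: *once the wrong stage has been blamed, how long does the coordinator take to recover?*

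**A short run of misleading labels has a long effect.** For the channels we analyze exactly, $m$ unusual labels can mislead the filter for about $m^{1/\gamma}$ episodes, with $\gamma<1$, even if every later label is typical. Thompson sampling amplifies the delay, because an error backed by $n$ observations can go untested for $e^{\Theta(n)}$ rounds. About $(\log T)^\gamma$ unusual labels therefore suffice to lose a horizon of length $T$. Their probability exceeds every negative power of $T$.

**Contributions.** All results concern LPC's numerical layer, in one stationary context, without forgetting or re-coordination. **(1)** For channels that swap implementation and interaction failures, we find the large-deviation speed and rate function for underrating an agent (Theorem 1). **(2)** For those channels and an explicit class of two-agent instances, we find the tail of the time to the first collaboration, including the leading constant in the exponent (Theorem 2). **(3)** For two agents and any cost strictly between zero and the reward, every invertible channel other than a permutation gives almost linear Bayesian regret (Theorem 3).

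**Related work.** On a single plan, the filter is a variant of the quasi-Bayes recursion of Smith & Makov (1978). Consistency, convergence rates and Gaussian approximations for such recursions are well studied (Martin & Ghosh, 2008; Martin, 2012; Fortini & Petrone, 2020), and we borrow the Kullback–Leibler Lyapunov function from that work. Franchini (2017) studies nonlinear urns at speed $n$, a scale on which the rate in Theorem 1 is zero. Our proof reduces to a random harmonic sum, whose tail we compute by the classical tilting method (Montgomery & Odlyzko, 1988; Granville & Soundararajan, 2003).

Approximate posteriors built for the purpose can give Thompson sampling linear or polynomial regret (Phan et al., 2019; Mazumdar et al., 2020; Huang et al., 2022). Fan & Glynn (2021) obtain polynomial regret tails for optimized bandit algorithms, and polynomial regret under misspecification. We use their mechanism of an unlucky start for a good arm as one step of our construction. Here the model is correct, the approximation is LPC's own, and the tail is heavier than every power even for channels arbitrarily close to the identity.

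## 2 PROBLEM FORMULATION

**Agents and plans.** We use the sequential-stage model of Anonymous (2027) with two agents and all four plans. A team $(i,j)$ has stage success probabilities $(a_i,b_j,k)$, where the compatibility $k$ is symmetric. A solo plan $(i,i)$ has $(a_i,b_i,s_i)$. All parameters lie in $(0,1)$, and the success probability $p(u)$ of a plan is the product of its three parameters. Success pays $1$, and each participant costs $c\in(0,1)$.

The cause of a failure is its first failing stage. We number the causes $\mathsf I,\mathsf T,\mathsf X$ as $1,2,3$. Cause $\ell$ produces label $L$ with probability $M_{L\ell}$, where the $3\times3$ matrix $M$ is known and invertible.

**The coordinator.** Each parameter has an independent Beta belief with arbitrary positive prior counts. In each round, the coordinator samples every parameter and plays the plan of highest sampled utility. A success adds one success count to the plan's three parameters. A failure labeled $L$ is split into weights, summing to one, with

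$$(w_1,w_2,w_3)\propto\big((1-\bar\theta_1)M_{L1},\ \bar\theta_1(1-\bar\theta_2)M_{L2},\ \bar\theta_1\bar\theta_2(1-\bar\theta_3)M_{L3}\big),\tag{1}$$

where $\bar\theta_\ell$ is the current mean for stage $\ell$. That stage receives failure count $w_\ell$ and success count $\sum_{j>\ell}w_j$. We omit forgetting because a fixed discount keeps the counts bounded, which makes stationary regret linear for a trivial reason.

**Objective.** Regret is the expected utility lost over $T$ rounds against the best plan. Bayesian regret averages it over the coordinator's prior. Let $\tau$ be the first round in which a team is played, and let $\mathrm{kl}$ be the Bernoulli relative entropy.

**Definition 1 (Swap channel).** A *swap channel* has $\delta,\varepsilon>0$, $\Delta:=1-\delta-\varepsilon>0$, and

$$M=\begin{pmatrix}1-\delta&0&\varepsilon\\0&1&0\\\delta&0&1-\varepsilon\end{pmatrix}.$$

This family isolates the confusion between $\mathsf X$ and $\mathsf I$, the dominant one in the measurements of Anonymous (2027).

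## 3 ANALYSIS: WHY A CONSISTENT FILTER IS NOT ENOUGH

Proofs are in Appendix A. Consider first one plan with parameters $(a,b,s)$, played repeatedly under a swap channel. Call a failure *ambiguous* if its label is $\mathsf I$ or $\mathsf X$, and set

$$\pi=1-a+ab(1-s),\qquad \xi=\frac{ab(1-s)}{\pi},\qquad \nu=\delta+\Delta\xi,\qquad \sigma=\frac{\Delta}{\delta(1-\delta)}.$$

An episode is an ambiguous failure with probability $\pi$. Among these failures, a fraction $\xi$ is caused by $\mathsf X$ and a fraction $\nu$ is labeled $\mathsf X$.

Let $F_\ell$ be the failure count of stage $\ell$, and let $z_t=F_3/(F_1+F_3)$ after $t$ ambiguous failures. With $\Theta=\delta(1-\delta)(1-\xi)$, define

$$\Psi(z)=z\,(1-z/\xi)^{-\nu(1-\nu)/\Theta}\,(1-z)^{\xi\varepsilon(1-\varepsilon)/\Theta},$$

$$\Gamma=\lim_{U\to\infty}\Big[\int_0^U\log(1-\nu+\nu e^{-1/q})\,dq+\nu\log U\Big],\qquad \chi=\lim_{t\to\infty}t^{\sigma\delta}\inf z_t .$$

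The infimum runs over all outcome sequences. The limit $\chi$ exists in $(0,\infty)$ and depends only on the channel and the priors.

**Theorem 1 (Persistence of misplaced blame).** *Under a swap channel, let $\bar a_n$ be the filter's mean for $a$ after $n$ plays of one plan. For every $x\in(1-\pi,a)$,*

$$\lim_{n\to\infty}n^{-\gamma}\log\Pr(\bar a_n\le x)=-J(x),\qquad \gamma=1-\frac{\delta}{\nu}\in(0,1),$$

*where*

$$J(x)=\pi^\gamma\,\nu e^{-1-\Gamma/\nu}\Big(\frac{\chi}{\Psi(z)}\Big)^{1/(\sigma\nu)},\qquad z=\frac{x-1+\pi}{\pi}.$$

The exponent is one minus the ratio of the false-positive rate of label $\mathsf X$ to its actual rate. By comparison, the moment estimator of $a$ is an average of bounded independent variables, so it makes the same error with probability $e^{-\Omega(n)}$.

**Theorem 2 (Time to the first collaboration).** *Take a swap channel and two agents. Write $p=p(1,1)$, $v=p(2,2)$ and $h=(v+c)/b_2$, and let $\pi,\gamma,J$ refer to plan $(1,1)$. Suppose*

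$$p<v,\qquad a_2<v+c<a_1b_2k,\qquad 1-\pi<h .$$

*Then*

$$\lim_{T\to\infty}\frac{-\log\Pr(\tau>T)}{(\log T)^\gamma}=K:=\min_{1-\pi<x<h}\frac{J(x)}{\min\{\mathrm{kl}(x,h),\mathrm{kl}(p,v)\}^{\gamma}}\in(0,\infty).$$

*In particular, $\tau<\infty$ almost surely, but $\mathbb E\tau^q=\infty$ for every $q>0$.*

The hypotheses make team $(1,2)$ optimal, while allowing it to look unattractive when agent 1's overload is mistaken for incompetence. The minimization trades the size of this error against the number of episodes it must survive.

For example, the hypotheses hold for $(a_1,b_1,s_1)=(0.95,0.99,0.3)$, $(a_2,b_2,s_2)=(0.55,0.95,0.95)$, $k=0.9$ and $c=0.1$. A swap channel with the GPT-5 recalls reported by Anonymous (2027) has $\delta=0.06$ and $\varepsilon=0.41$, which gives $\gamma\approx0.89$.

**Theorem 3 (Dichotomy over channels).** *Take two agents, all four plans, any $c\in(0,1)$, any Beta priors and any invertible $M$.*

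1. *If $M$ is a permutation matrix, Bayesian regret is at most $(1+c)\sqrt{2T\log4}$.*
2. *Otherwise, there are $\gamma'<1$ and $C$ such that Bayesian regret is at least $T\exp(-C(\log T)^{\gamma'})$ for all large $T$.*

Thompson sampling from the exact posterior satisfies the first bound for every channel. The loss in the second part therefore comes from update (1).

## 4 DISCUSSION

These results leave the identifiability theorem of Anonymous (2027) intact. They show that an informative judge, although sufficient for estimation, does not protect this filter from lock-in. In the setting of Theorem 3, the regret exponent is one until the labels determine the cause exactly.

The results are asymptotic and driven by rare events, so they do not contradict LPC's reported gains over 1500 episodes with drift and forgetting. We have not determined the exact speed outside the swap family, or treated larger populations.

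## A PROOFS

### A.1 PRELIMINARIES

The letter $C$ denotes large constants that may depend on the instance, the priors and fixed tolerances. Tildes denote sampled values. Give each plan an independent *tape* of i.i.d. outcomes, whose $j$th entry is read at its $j$th play.

Run one plan from initial counts $(\alpha_\ell,\beta_\ell)$. After $j$ plays with $S=S_j$ successes and accumulated weights $G_\ell$, its beliefs are $\mathrm{Beta}(A_\ell,F_\ell)$, where

$$F_\ell=\beta_\ell+G_\ell,\qquad A_\ell=\alpha_\ell+S+\sum_{i>\ell}G_i.$$

Update (1) becomes

$$w_\ell=\frac{g_\ell M_{L\ell}F_\ell}{\sum_i g_iM_{Li}F_i},\qquad g_1=1,\quad g_2=\frac{A_1}{A_2+F_2},\quad g_3=g_2\frac{A_2}{A_3+F_3}.\tag{2}$$

In each of the last two fractions, the numerator and denominator exceed $S+G_3$ and differ by a fixed combination of initial counts.

We use three elementary facts.

- **(B1)** If $V\sim\mathrm{Beta}(A,F)$ has mean $\mu\le y$, then $\Pr(V\ge y)\le e^{-(A+F)\mathrm{kl}(\mu,y)}$, and similarly for the lower tail. This is Chernoff's bound in the Gamma representation. By Stirling's formula, it is tight up to a power of $A+F$ when $\mu,y$ stay in a compact subset of $(0,1)$.
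- **(B2)** Let $\Sigma$ be the sum of the initial counts, and suppose $\Sigma<S<j$. The sampled product $\tilde p$ lies stochastically between $\mathrm{Beta}(S-\Sigma,j-S+\Sigma)$ and $\mathrm{Beta}(S+\Sigma,j-S)$. Indeed, replace $A_3$ by $A_3'=S-\sum\beta_\ell$ or $S+\sum\alpha_\ell$, and put $A_2'=A_3'+F_3$ and $A_1'=A_2'+F_2$. This lowers or raises every $A_\ell$, and the new product is exactly $\mathrm{Beta}(A_3',\sum F_\ell)$.
- **(B3)** After at most $j$ updates from the prior, a sample lies in any fixed interval with probability at least $e^{-C(j+1)}$. Its density is at least the prior density times $\min(\theta,1-\theta)^j$.

Let $x_t=F/\sum_\ell F_\ell$ be the vector of blame shares after $t$ failures, and put

$$\Lambda_\ell(Q,x)=\sum_L\frac{Q_LM_{L\ell}}{(Mx)_L}.$$

**Lemma 1 (Drift).** *Suppose the labels are independent of each other and of the success sequence, with laws $Q_1,Q_2,\dots$ whose entries are at least $q_0>0$. Fix $\beta_0,\eta>0$, and let the initial counts lie in $[\beta_0,\sqrt{t_0}]$. For large $t_0$, with probability at least $1-e^{-t_0/C}$, all $t\ge t'\ge t_0$ and all $\ell$ satisfy*

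$$\min_L(Mx_t)_L\ge c_0,\qquad\Big|\log\frac{x_{t,\ell}}{x_{t',\ell}}-\sum_{j=t'}^{t-1}\frac{\Lambda_\ell(Q_{j+1},x_j)-1}{j}\Big|\le\eta .$$

*Here $c_0>0$ depends only on $M$ and $q_0$.*

*Proof.* A failure labeled $L$ increases $(MF)_L$ by at least the smallest positive entry of $M$. By Hoeffding's inequality, outside probability $e^{-t_0/C}$, each label occurs at least $q_0t/2$ times and $S\ge t/C$ by the $t$th failure, for all $t\ge t_0$. This gives the first claim.

On that event, (2) shows that the increment of $\log x_{t,\ell}$ is

$$\frac1t\Big(\frac{M_{L\ell}}{(Mx_t)_L}-1\Big)+O(\sqrt{t_0}/t^2).$$

The remainders sum to $O(t_0^{-1/2})$. Condition on the success sequence, center the main terms, and multiply them by $\mathbf 1\{\min_L(Mx_t)_L\ge c_0\}$. The results are martingale differences bounded by $C/t$, and the maximal Azuma inequality finishes the proof. □

**Lemma 2 (Barrier).** *On a time interval starting at $t_0$, suppose $|y_t-y_{t'}-\sum_{j=t'}^{t-1}D_j/j|\le\eta$ and $|D_j|\le B$. Suppose also that $D_j\ge d\ge0$ whenever $y_j\le y^*$. Then*

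$$y_t\ge\min\{y_{t_0}+d\log(t/t_0),\,y^*\}-\eta-B/t_0.$$

*Proof.* Sum from the last $j<t$ with $y_j>y^*$, or from $t_0$ if there is none. □

Call a plan *$\eta$-accurate* after $j$ plays if $S_j/j$ and its three means are within $\eta$ of their true values, and $S_j\ge pj/2$.

**Lemma 3 (Attraction).** *(i) On the event of Lemma 1, suppose $Q_t=Q$ for $t\le m\le\infty$. Let $x^\circ$ maximize $\mathcal L(x)=\sum_LQ_L\log(Mx)_L$ on the simplex. Then $\mathrm{KL}(x^\circ\|x_t)\le3\eta$ for $t_0^C\le t\le m$.*

*(ii) For large $n$, a plan run from its prior is $\eta$-accurate at all $j\ge n$ with probability at least $1-\exp(-n^{1/C})$.*

*Proof.* The maximizer is unique because $M$ is invertible and $Q$ is positive. The drift of $y_t=-\mathrm{KL}(x^\circ\|x_t)$ is

$$D_t=\sum_LQ_L\frac{(Mx^\circ)_L}{(Mx_t)_L}-1\ge\mathcal L(x^\circ)-\mathcal L(x_t).$$

This is bounded away from zero when $y_t\le-\eta$. Since $y_{t_0}\ge-\log(Ct_0)$, Lemma 2 gives (i).

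For (ii), the true label law is $Mx^*$, where $x^*$ is the law of the cause given failure, so $x^\circ=x^*$. Up to $O(1/j)$, the means are continuous functions of $S_j/j$ and the blame shares. Apply (i) with $t_0=n^{1/C}$, together with Hoeffding's inequality. □

### A.2 PROOF OF THEOREM 1

Let $B_t$ indicate that the $t$th ambiguous failure is labeled $\mathsf X$. The $B_t$ are i.i.d. $\mathrm{Bern}(\nu)$, independent of the sequence of *types* (success, $\mathsf T$, ambiguous). The label's likelihood ratio for $\mathsf X$ against $\mathsf I$ is $Z_t=1-\sigma\delta+\sigma B_t>0$. Put $\kappa=\sigma(\nu-\delta)=\sigma\nu\gamma$.

**Step 1: estimates on every tape.** By (2), $w_3=g_3Zz/(1-z+g_3Zz)\ge z/C$. Hence $F_3\ge t^{1/C}/C$, and so $g_3=1+O(t^{-1/C})$. Therefore

$$\log\frac{z_t}{z_{t-1}}=\frac{f(Z_t,z_{t-1})}{t}+O(t^{-1-1/C}),\qquad f(Z,z)=\frac{Z}{1-z+Zz}-1.\tag{3}$$

We have $f\ge-\sigma\delta$ and $f=Z-1+O(z)$. Set $y_t=\log z_t+\sigma\delta\log t$ and $W(t_0,t)=\sum_{t_0<j\le t}B_j/j$. For $t\ge t_0$,

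$$y_t\ge y_{t_0}-Ct_0^{-1/C},\tag{4}$$

$$y_t=y_{t_0}+\sigma W(t_0,t)+O\Big(t_0^{-1/C}+\sum_{t_0\le j<t}z_j/j\Big).\tag{5}$$

If the $y_j$ have a fixed upper bound, then $z_j=O(j^{-\sigma\delta})$ and the error in (5) vanishes as $t_0\to\infty$.

On the tape with only $\mathsf I$ labels, eventually $g_3Z<1$, so $z_t$ decreases. There $f\le-\sigma\delta(1-z)$, so $z_t$ decays polynomially and (5) bounds $y_t$. Together with (4), this shows that $\inf y_t$ has a finite limit, which is $\log\chi$.

**Step 2: the harmonic sum.** For fixed $t_0$ and $y$, consider

$$\frac1m\log\Pr\big(W(t_0,\lfloor Um\rfloor)\le\nu\log U-y\big).$$

We claim that its upper and lower limits as $m\to\infty$ are

$$-\nu e^{-1+(y-\Gamma)/\nu}+o_{U\to\infty}(1),\tag{6}$$

with an error independent of $t_0$.

For $\lambda>0$, Riemann sums give

$$m^{-1}\log\mathbb Ee^{-\lambda mW}\to\Phi_U(\lambda):=\int_0^U\log(1-\nu+\nu e^{-\lambda/q})\,dq.$$

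By scaling, $\Phi_U(\lambda)+\lambda\nu\log U\to\nu\lambda\log\lambda+\Gamma\lambda$. Derivatives also converge, by convexity. Chernoff's bound at $\lambda^*=e^{-1+(y-\Gamma)/\nu}$ gives the upper bound in (6).

For the lower bound, tilt by $e^{-\lambda mW}$ with $\lambda>\lambda^*$. The $B_j$ remain independent, with means at most $Ce^{-\lambda m/j}$. Thus $W$ has variance $O(1/m)$, and its mean tends to $-\Phi_U'(\lambda)$, which is below $\nu\log U-y$ for large $U$. Undoing the tilt gives the exponent $\Phi_U(\lambda)-\lambda\Phi_U'(\lambda)$, which tends to $-\nu\lambda$. Let $\lambda\downarrow\lambda^*$.

**Step 3: the late dynamics.** Direct calculation gives

$$D(z):=\mathbb Ef(Z,z)=\frac{\Delta^2(\xi-z)(1-z)}{(\delta+\Delta z)(1-\delta-\Delta z)}.$$

Partial fractions show that $z\Psi'(z)/\Psi(z)=\kappa/D(z)$ on $(0,\xi)$. Also $\Psi(z)\sim z$ at zero.

Fix $0<z<z'<\xi$ and $0<\eta<\log(\Psi(z')/\Psi(z))$. Redefine $\Psi$ above $z'$ so that $d\log\Psi/d\log z$ stays equal to $\kappa/D(z')$. As a function of $\log z$, $\log\Psi$ now has a bounded Lipschitz derivative. By (3), while $z_{j-1}\le z'$, its increment is $\kappa/j$ plus a martingale difference bounded by $C/j$, plus a summable error.

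For large $t_1$, Azuma's inequality gives an event $E$ on which

$$\Big|\log\frac{\Psi(z_t)}{\Psi(z_{t'})}-\kappa\log\frac t{t'}\Big|\le\eta\tag{7}$$

whenever $t\ge t'\ge t_1$ and $z_j\le z'$ for $t'\le j<t$. Given the past at $t_1$ and all types, $E$ has probability at least $1-e^{-t_1/C}$. We take $t_1=\lfloor Ut^\gamma\rfloor$; this $C$ does not depend on $U$.

**Step 4: upper bound.** Suppose $E$ holds and $z_t\le z$. Then $z_j\le z'$ throughout $[t_1,t]$, since otherwise (7), applied just after the last exceedance, would give $z_t>z$. Applying (7) from $t_1$ yields, for large $t$,

$$y_{t_1}\le\log\Psi(z)+\sigma\nu\log U+2\eta.$$

By (4), all earlier $y_j$ have a fixed upper bound. Choose $t_0$ so large that $y_{t_0}\ge\log\chi-\eta$ on every tape and the error in (5) is at most $\eta$. Then

$$\sigma W(t_0,t_1)\le\sigma\nu\log U-\log(\chi/\Psi(z))+4\eta.$$

Apply (6) with $m=t^\gamma$, and let $t\to\infty$, $U\to\infty$ and $\eta\to0$, in that order. This gives

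$$\limsup_t t^{-\gamma}\log\Pr(z_t\le z)\le-I(z),\qquad I(z):=\nu e^{-1-\Gamma/\nu}(\chi/\Psi(z))^{1/(\sigma\nu)}.$$

**Step 5: lower bound.** Fix $U$, then a large $t_0$, and a finite tape prefix with $y_{t_0}\le\log\chi+\eta$. This prefix has positive probability. Require next that

$$\sigma W(t_0,t_1)\le\sigma\nu\log U-\log(\chi/\Psi(z))-5\eta.$$

Induction using (5) gives $y_j\le\log\Psi(z)+\sigma\nu\log U-3\eta$ on $[t_0,t_1]$. Hence $z_j\le z$ there, and for large $t$,

$$\log\Psi(z_{t_1})+\kappa\log(t/t_1)\le\log\Psi(z)-2\eta.$$

On $E$, induction using (7) gives $z_j\le z$ up to time $t$. By (6), for any $\omega>0$ we can choose the constants so that these events have probability at least $\exp(-(I(z)+\omega)t^\gamma)$. Given the prefix, the estimate holds conditionally on all later types.

**Step 6: returning to episodes.** If $n$ plays contain $t$ ambiguous failures, then $\bar a_n=1-(1-z_t)t/n+O(1/n)$. Outside exponentially small probability, $t/n$ is within any fixed tolerance of $\pi$. A union bound over $t$ in Step 4, the persistence in Step 5, and continuity of $I$ prove the theorem. □

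Because Step 5 holds conditionally on the types, it also gives the following. For all $\eta,\omega>0$ there is $n_0$ such that, for large $n$,

$$\Pr\big(\bar a_n\le x,\ |S_j/j-p|\le\eta\text{ for all }j\ge n_0\big)\ge e^{-(J(x)+\omega)n^\gamma}.\tag{8}$$

### A.3 PROOF OF THEOREM 2

Let $H=\lceil(\log\log T)^2\rceil$. Fix a level $\lambda>0$, and apply Lemma 3(ii) and (B1) to a solo plan with artificially small parameters. This gives a string of $H$ outcomes after which each of the plan's samples exceeds $\lambda$ with probability at most $e^{-H/C}$. Call such a string *$\lambda$-low*. Its probability under the true parameters is at least $e^{-CH}$.

**Lemma 4 (Lock-out).** *Let $M$ be invertible, let $\theta$ be $a_1$ or $b_1$, and put $p=p(1,1)$. Fix $\eta,h',v'>0$. Suppose $(2,2)$ is selected whenever its samples are within $\eta$ of the truth, $\tilde\theta<h'$ and $\tilde p(1,1)<v'$. Let $n=\Theta(\log T)$, and let $\mathcal M$ be a set of tapes for $(1,1)$ on which:*

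- *$S_j\ge pj/2$ for $H\le j\le n$;*
- *after $n$ plays, $\Pr(\tilde\theta\ge h'\text{ or }\tilde p(1,1)\ge v')\le1/(4T)$.*

*Then $\Pr(\tau>T)\ge\Pr(\mathcal M)\exp(-H^C)$ for large $T$.*

*Proof.* Let $H'$ be a sufficiently large power of $H$. By Lemma 3(ii), with probability at least $e^{-CH}/2$, the tape of $(2,2)$ begins with a $(p/4)$-low string and is $(\eta/2)$-accurate from $H'$ plays onward. Fix such a tape and a tape in $\mathcal M$, and consider this schedule.

1. Play $(2,2)$ for $H$ rounds. By (B3), this has probability at least $e^{-CH^2}$.
2. Play $(1,1)$ for $n$ rounds. It wins if $\tilde p(1,1)>p/4$ and agent 2's samples are at most $p/4$. The first $H$ rounds have probability at least $e^{-CH^2}$. By (B1) and (B2), the others fail with total probability at most $ne^{-H/C}=o(1)$.
3. Play $(2,2)$ until it has $H'$ plays. By (B3), this has probability at least $e^{-CH'^2}$.
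4. Play $(2,2)$ through round $T$. By (B1), this fails with probability at most $1/4+\sum_{j\ge H'}e^{-j/C}<1/2$.

Multiplying these bounds proves the lemma. □

Since $h<a_1$, $J$ is positive and continuous on $(1-\pi,h]$. The function minimized in $K$ tends to infinity at both endpoints, so its minimum is attained and positive.

**Lower bound on the probability.** Fix $x\in(1-\pi,h)$ and $\omega>0$, and take

$$n=\Big\lceil\frac{(1+\omega)\log T}{\min\{\mathrm{kl}(x,h),\mathrm{kl}(p,v)\}}\Big\rceil.$$

Choose $h'<h$ and $v'<v$ sufficiently close to $h$ and $v$. Since $h'b_2<v+c$ and $a_2<v+c$, the selection hypothesis of Lemma 4 holds with $\theta=a_1$ and small $\eta$. By (B1) and (B2), the event in (8) is an admissible $\mathcal M$. Since $H^C=o((\log T)^\gamma)$, letting $\omega\to0$ and optimizing $x$ gives

$$\Pr(\tau>T)\ge\exp(-(K+o(1))(\log T)^\gamma).$$

**Upper bound on the probability.** Before $\tau$, the two solo filters evolve separately and the belief about $k$ is its prior. Write $\mathrm{kl}_+(x,y)=\mathrm{kl}(x,y)\mathbf 1\{x<y\}$. Fix a small $\omega$ with $h_+:=h+\omega<a_1$, and then small $\eta,\omega_1>0$. Let $n_+$ be a sufficiently large power of $\log T$. Consider two conditions on the solo tapes.

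- **(G1)** Both success frequencies are within $\eta$ of the truth from $\omega_1\log T$ plays onward. Both plans are $\eta$-accurate from $n_+$ plays onward.
- **(G2)** Agent 1 satisfies $n\min\{\mathrm{kl}_+(\bar a_n,h_+),\mathrm{kl}(p,v)\}<(1-\omega)\log T$ for every $n$.

By Hoeffding's inequality and Lemma 3, (G1) fails with probability at most $T^{-1/C}$.

For (G2), take a fine grid $1-\pi<x_1<\dots<x_r=h_+$ and put $x_0=0$. A violation requires $\bar a_n\in(x_{i-1},x_i]$ for some $i$ and some

$$n\ge n_i:=\frac{(1-\omega)\log T}{\min\{\mathrm{kl}(x_{i-1},h_+),\mathrm{kl}(p,v)\}}.$$

Summing Theorem 1 over $n$ bounds its probability by $\sum_i\exp(-(J(x_i)+o(1))n_i^\gamma)$. As the mesh and $\omega$ tend to zero, continuity and the divergence at the endpoints give $\min_iJ(x_i)(n_i/\log T)^\gamma\to K$.

It remains to show that $\Pr(\tau>T)\le\exp(-T^{1/C})$ on tapes satisfying (G1) and (G2). We proceed in three stages, each stopped if a team is played.

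*Rounds $T/6$ to $T/3$.* While agent 2 has fewer than $n_+$ plays, agent 1 is accurate. Moreover, $\tilde p(2,2)>(p+v)/2$ has probability at least $T^{-1/2}$. This follows from (B3) up to $\omega_1\log T$ plays, and from (G1) and (B2) afterward. Hence $(1,1)$ loses with probability at least $T^{-1/2}/2$ per round. By binomial domination, agent 2 reaches $n_+$ plays except with probability $\exp(-T^{1/C})$.

*Rounds $T/3$ to $2T/3$.* Agent 2's samples are now within $2\eta$ of the truth with probability at least $1/2$. In that case, $(2,2)$ loses if

$$\tilde p(1,1)>v+6\eta,\qquad\text{or}\qquad\tilde a_1>h_+\ \text{ and }\ \tilde k>1-\eta.$$

While agent 1 has fewer than $n_+$ plays, one of these events has probability at least $T^{-1+\omega/2}$. Use (B3) up to $\omega_1\log T$ plays, and afterward use (G1), (G2), (B2) and the tightness in (B1). Thus agent 1 also reaches $n_+$ plays, except with probability $\exp(-T^{1/C})$.

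*The remaining rounds.* Both agents are accurate, and $\tilde k>k$ has fixed positive probability. Since $(1,2)$ is strictly better than both solos, each round produces a team with probability bounded away from zero. □

### A.4 PROOF OF THEOREM 3

**(i)** For a permutation channel, the label reveals the cause and (1) is the exact conjugate update. Russo & Van Roy (2016, Propositions 1 and 3) show that exact Thompson sampling with $N$ actions and rewards in an interval of length one has Bayesian regret at most $\sqrt{NT\log N/2}$. Here $N=4$, and utilities lie in an interval of length $1+c$.

**(ii)** If every cause had a label that no other cause emits, $M$ would be a permutation. Fix a cause $\ell$ with no such label, and call the others $e,f$. Since $M$ has no zero row, $M_{Le}+M_{Lf}>0$ for every $L$. For a plan with true label law $r$, define the strictly concave function

$$\varphi_e(z)=\sum_Lr_L\log\big(zM_{Le}+(1-z)M_{Lf}\big).$$

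**Lemma 5 (Diverting blame).** *Suppose $z_*\in(0,1)$ and $\varphi_e'(z_*)>0$. There is $\gamma'<1$ such that the following holds for fixed $\eta,\beta_0>0$ and large $n$. From any initial counts in $[\beta_0,(\log n)^3]$, with probability at least $\exp(-Cn^{\gamma'})$, the blame share of $e$ after $n$ plays is at least $z_*-\eta$, and $|S_j/j-p|\le\eta$ for all $j\ge\log n$.*

*Proof.* Let $x^\circ$ give shares $z_*,1-z_*,0$ to $e,f,\ell$. For small $\kappa_0>0$, put

$$Q_L=(Mx^\circ)_L\big(1-\kappa_0(M^{-1})_{\ell L}\big)>0.$$

Then $\Lambda_i(Q,x^\circ)=1-\kappa_0\mathbf 1\{i=\ell\}$, and $\sum_LQ_L=\sum_ix_i^\circ\Lambda_i(Q,x^\circ)=1$. Since $\Lambda$ is the gradient of $\mathcal L$, the point $x^\circ$ is the maximizer in Lemma 3.

Draw the first $m=\lceil n^{\gamma'}\rceil$ labels from $Q$ and the rest from $r$. With probability tending to one, the success condition holds, as does Lemma 1 with $t_0=\lceil(\log n)^6\rceil$ and an arbitrarily small fixed tolerance.

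By Lemma 3, $x_t$ is then close to $x^\circ$ on $[t_0^C,m]$. There $\Lambda_\ell-1\le-\kappa_0/2$, so $x_{m,\ell}\le m^{-\kappa_0/3}$. Since $\Lambda_\ell\le1/c_0$ afterward,

$$x_{t,\ell}\le Cm^{-\kappa_0/3}(n/m)^{1/c_0}=o(1),\qquad m\le t\le n,$$

provided $\gamma'$ is close enough to one.

On this interval, the drift of $\log(x_{t,e}/x_{t,f})$ is $\varphi_e'(z)+o(1)$, where $z=x_{t,e}/(x_{t,e}+x_{t,f})$. It is positive whenever $z\le z_*$. Lemma 2, started at $m$, gives $x_{t,e}\ge z_*-\eta$ throughout. The number of failures in $n$ plays lies in $[m,n]$. Finally, returning to the true label law costs at most a factor $(\min_Lr_L)^m$. □

Set

$$\mu=c(1-c)/4,\qquad\iota=(\mu/4)^3,\qquad\zeta=\iota/100,$$

and take $\omega>0$ sufficiently small in terms of $c$. We give one plan, the *decoy*, true cause shares $1-2\omega,\omega,\omega$ for $\ell,e,f$. This fixes $r$ and leaves its success probability $p$ free. Its parameters at stages $e$ and $f$ are at least $1-\omega/p$.

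Choose $e\in\{\mathsf I,\mathsf T\}\setminus\{\ell\}$. If $\varphi_e'(\zeta)\le0$, strict concavity gives $\varphi_f'(1-2\zeta)>0$, and hence $\varphi_f'(\zeta)>0$. After renaming, one of the following cases therefore holds. In both, take $n=\lceil C_1\log T\rceil$ with $C_1$ large.

**Case A: $\varphi_e'(\zeta)>0$ with $e\in\{\mathsf I,\mathsf T\}$.** Let the decoy be $(1,1)$, with $p=(1-c)/4$. If $e=\mathsf I$, set

$$b_2=s_2=k=1-\omega,\qquad a_2=1-c-\zeta/16.$$

Then $(1,2)$ is strictly better than both solos. The selection hypothesis of Lemma 4 holds with $\theta=a_1$, $h'=1-\zeta/8$ and $v'=(p+p(2,2))/2$.

On the event of Lemma 5, $F_e\ge\zeta n/3$, so the mean for $a_1$ is at most $1-\zeta/4$. By (B1) and (B2), this event is an admissible $\mathcal M$. Hence

$$\Pr(\tau>T)\ge\exp(-C(\log T)^{\gamma'}).$$

If $e=\mathsf T$, exchange the values of $a_2$ and $b_2$, take $\theta=b_1$, and use team $(2,1)$.

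**Case B: $\ell\ne\mathsf X$ and $\varphi_{\mathsf X}'(1-2\zeta)>0$.** Let the decoy be $(1,2)$, with $p=c+\iota/8$. Set

$$a_2=b_1=1-\omega,\qquad s_1=s_2=(1-c)/2.$$

Since $k\ge1-\omega/c$, team $(2,1)$ is strictly better than both solos. Each solo succeeds with probability greater than $\mu$.

Require each solo tape to begin with a fixed $(\iota/16)$-low string and to satisfy $S_j\ge3\mu j/4-2H$ for all $j$. This has probability at least $e^{-CH}$. Require the decoy tape to satisfy Lemma 5, with $z_*=1-2\zeta$ and $\eta=\zeta$, from the counts left by these strings. Those counts are at most $H+C\le(\log n)^3$. Consider this schedule.

1. Play each solo $H$ times, then the decoy $H^2$ times. Any plan wins when its samples are near one and all others are near zero. By (B3), this step has probability at least $\exp(-H^C)$.
2. Continue the decoy until it has $n$ plays. It wins if $\tilde p(1,2)>c+\iota/16$ and $\tilde s_1,\tilde s_2,\tilde a_2\le\iota/16$. By (B1) and (B2), this step fails with probability at most $ne^{-H/C}=o(1)$.
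3. Play only solos through round $T$.

After step 2, the mean for $k$ is at most $(p+\zeta)/(1-3\zeta)+o(1)<c+\iota/2$, and its total count is at least $cn$. By (B1), $\Pr(\tilde k\ge c+\iota)\le T^{-2}$ in each round until another team is played. When $\tilde k<c+\iota$, any solo with $\tilde p>\iota$ beats both teams.

During step 3, a solo parameter that has appeared in $j\ge H^2$ plays has success count at least $3\mu j/4-2H$ and total count at most $j+C$. Its sample therefore exceeds $\mu/4$ except with probability $e^{-j/C}$.

This already applies to $b_2$. For the first $2H^2$ rounds of step 3, require also $\tilde a_2,\tilde s_2>1/2$, which by (B3) costs a factor $\exp(-H^C)$ and ensures $\tilde p(2,2)>\iota$. After $j\ge2H^2$ rounds of this step, one solo has been played at least $j/2$ times. Its sampled product exceeds $\iota$ except with probability $e^{-j/C}$. These errors sum to $o(1)$, so the whole schedule has probability at least $\exp(-C(\log T)^{\gamma'})$.

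**Averaging over the prior.** In either case, with this probability a constant amount of utility is lost in $T-o(T)$ rounds. Every condition imposed on the parameters holds with strict slack, so the conclusion holds throughout a nonempty open set of instances.

That set is covered by the countably many measurable sets on which regret is at least $T\exp(-i(\log T)^{1-1/i})$ for all $T\ge i$, where $i\ge2$ is an integer. The prior has full support, so one of these sets has positive prior mass. Regret is nonnegative on all other instances, which proves (ii). □
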